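# A short proof of the extreme point theorem for quasiconcave bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a feasible bilevel problem with polyhedral constraints, coupling constraints included, whose constraint region and lower level feasible sets are bounded. Calvete, Galé, Dempe and Lohse showed that some extreme point of the constraint region is optimal if the objective functions are continuous and quasiconcave and the lower level optimal solution is unique. We give a short, self-contained proof. Along a segment on which the active constraints do not change, a single continuous function of one variable records whether the follower's decision is optimal. A zero of this function would give the follower two optimal solutions, so its sign is constant. We also prove the converse theorem, including a case left untreated in its original proof.

**Keywords** Bilevel programming · Quasiconcave function · Extreme point · Coupling constraints

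**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

In a bilevel problem a leader chooses $x\in\mathbb R^{n_1}$, knowing that a follower will answer with an optimal solution $y\in\mathbb R^{n_2}$ of a problem that depends on $x$. We study the model

$$
\begin{aligned}
\min_{x,y}\quad & f_1(x,y)\\
\text{s.t.}\quad & (x,y)\in R,\\
& y\in\operatorname*{argmin}_{y'}\{f_2(x,y'):(x,y')\in S\},
\end{aligned}\tag{1}
$$

where $R$ and $S$ are polyhedra. The constraints defining $R$ may involve $y$, in which case they are called coupling constraints.

When the data are linear, the search for an optimal solution can be confined to the extreme points of the constraint region $T=R\cap S$, assumed bounded. Bialas and Karwan [1] obtained this by showing that the points which enter with positive weight into a convex combination feasible for (1) are themselves feasible. Savard [8] treated coupling constraints. Calvete and Galé [2] proved that the feasible region of a quasiconcave problem with unique lower level solutions and no coupling constraints is a union of faces. Calvete, Galé, Dempe and Lohse [3, Theorems 3 and 4] extended the extreme point theorem to quasiconcave problems with coupling constraints and gave a converse, in analogy with the single level characterization of Martos [6].

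The proof in [3], which is the simplest one we know of in this generality, has four stages:

1. The feasible region is shown to be closed by a theorem on parametric minimization due to Dantzig, Folkman and Shapiro [4].
2. It is written as the intersection of the feasible regions of two auxiliary bilevel problems.
3. Five lemmas from [2] are applied to each auxiliary problem.
4. The two resulting families of faces are compared through their relative interiors.

Our account of [2] is based on its description in [3].

The aim of this note is to replace all four stages with one lemma, proved by the intermediate value theorem. The face property expressed by the lemma is that of [2, 3], and the passage from it to an optimal extreme point follows the linear case [1]. What we contribute is the proof of the lemma. It uses the ratio test of the simplex method to index the follower's alternatives by a *fixed* compact set, so that neither the follower's solution map nor any set-valued continuity has to be studied. The general principle that a nondegeneracy condition, imposed at every $x$, keeps a discrete feature constant along paths is familiar. Jiang et al. [5] use it for smooth lower level problems under different hypotheses.

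Section 2 fixes the notation and assumptions. Section 3 proves the extreme point theorem and its converse. Section 4 derives the companion result of [3] for convex quadratic lower level problems, and Sect. 5 contains closing comments.

## 2 The feasible region and the assumptions

Write $z=(x,y)$ and $S=\{(x,y):Bx+Ay\le b\}$, and let $a_i^\top$ be the $i$th row of $A$. The lower level slacks and active set at $z\in S$ are

$$s(z)=b-Bx-Ay,\qquad I(z)=\{i:s_i(z)=0\}.$$

Let $S(x)=\{y:(x,y)\in S\}$, and let $M(x)$ be the set of minimizers of $f_2(x,\cdot)$ on $S(x)$. Problem (1) is the minimization of $f_1$ over the inducible region

$$\mathrm{IR}=\{(x,y)\in T:y\in M(x)\}.$$

As in [3], our standing assumptions are that **$T$ and all the sets $S(x)$ are bounded and $f_2$ is continuous**. Let $S_1$ and $T_1$ be the projections of $S$ and $T$ onto $\mathbb R^{n_1}$. The hypotheses of the extreme point theorem are:

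**(A1)** For every $x\in S_1$, the set $M(x)$ has exactly one element.

**(A2)** The function $f_1$ is quasiconcave on $T$ and, for every $x\in T_1$, the function $f_2(x,\cdot)$ is quasiconcave on $S(x)$.

A function $f$ is quasiconcave if $f(\sum_j\lambda_jv^j)\ge\min_jf(v^j)$ for every finite convex combination. It is enough to check this for two points. Note that $f_2$ is not required to be quasiconcave in $x$ and $y$ jointly.

The only fact about polyhedra used in Sect. 3 is that a bounded polyhedron has finitely many extreme points and is their convex hull [7, Corollaries 18.5.1 and 19.1.1].

## 3 Quasiconcave bilevel problems

The following lemma says that a point of IR can be moved within $T$ without leaving IR, as long as its active lower level constraints stay active.

**Lemma 1** *Assume* (A1) *and* (A2). *If $z^0\in\mathrm{IR}$, $z^1\in T$ and $I(z^0)\subseteq I(z^1)$, then $z^1\in\mathrm{IR}$.*

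*Proof* Put $z^t=(x^t,y^t)=(1-t)z^0+tz^1\in T$ and $I=I(z^0)$. The slacks are affine and nonnegative on $T$, so $I(z^t)=I$ for $0\le t<1$. For all these $t$, the unit feasible directions of $S(x^t)$ at $y^t$ therefore form the same compact set

$$D=\{d:\ \|d\|=1,\ a_i^\top d\le0\text{ for all }i\in I\}.$$

We claim that $y^t\in M(x^t)$ for $0\le t<1$. If $D$ is empty, then $S(x^t)=\{y^t\}$ and the claim is clear. Otherwise, the longest feasible step from $y^t$ in a direction $d\in D$ is

$$\rho(t,d)=\left(\max_{i\notin I}\frac{a_i^\top d}{s_i(z^t)}\right)^{-1}.$$

Since $S(x^t)$ is bounded, $a_i^\top d>0$ for some $i\notin I$. Hence $\rho$ is finite, positive and continuous on $[0,1)\times D$. Compare $y^t$ with the best point reached by such a step:

$$h(t)=\min_{d\in D}f_2\bigl(x^t,\,y^t+\rho(t,d)\,d\bigr)-f_2(x^t,y^t),\qquad 0\le t<1.$$

The function $h$ is continuous, because the expression being minimized is uniformly continuous on $[0,\tau]\times D$ for each $\tau<1$.

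The segments from $y^t$ to $y^t+\rho(t,d)d$, $d\in D$, cover $S(x^t)$. By quasiconcavity on each of them, $h(t)\ge0$ implies $y^t\in M(x^t)$. If $h(t)=0$, the far end of one of these segments is a second element of $M(x^t)$, contrary to (A1). Thus $h$ has no zero. As $y^0$ is optimal, $h(0)\ge0$, and the intermediate value theorem gives $h>0$ on $[0,1)$. This proves the claim.

Finally, let $y\in S(x^1)$. Then $(1-t)y^0+ty\in S(x^t)$ by convexity of $S$, so

$$f_2(x^t,y^t)\le f_2\bigl(x^t,(1-t)y^0+ty\bigr),\qquad 0\le t<1.$$

Letting $t\to1$ gives $f_2(x^1,y^1)\le f_2(x^1,y)$. Hence $z^1\in\mathrm{IR}$. □

**Theorem 1** ([3, Theorem 3]) *Under the standing assumptions, suppose that* (A1) *and* (A2) *hold and that $\mathrm{IR}\ne\emptyset$. Then some extreme point of $T$ is an optimal solution of problem* (1).

*Proof* Write any $z\in\mathrm{IR}$ as a convex combination $z=\sum_j\lambda_jv^j$ of extreme points of $T$, with all $\lambda_j>0$. A slack that vanishes at $z$ vanishes at every $v^j$, so every $v^j$ lies in IR by Lemma 1. By quasiconcavity, $f_1(v^j)\le f_1(z)$ for some $j$. Therefore the finite set of extreme points of $T$ lying in IR is nonempty, and its best member minimizes $f_1$ over IR. □

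*Remark 1* The existence of an optimal solution is obtained along the way, and the continuity of $f_1$ assumed in [3] is not needed. Moreover, (A1) was used only at points $x^t$ with $z^t\in\mathrm{IR}$, so uniqueness is required only on the projection of IR.

*Remark 2* For $z\in\mathrm{IR}$, the set $\{v\in T:I(z)\subseteq I(v)\}$ is a face of $T$ that contains $z$ and, by Lemma 1, lies in IR. Thus we also recover the fact that IR is a union of faces of $T$.

The function $h$ shows what goes wrong without uniqueness.

*Example 1* In [3, Example 2] there are no upper level constraints, $f_1=-x+y$, $f_2=-(y-1)^2$, and

$$S=\{(x,y):4x+y\ge5,\ x-2y\le8,\ x+4y\le20,\ x\le7\}.$$

On the edge $y=(x-8)/2$, $2<x<7$, the follower can only move upwards, as far as $(20-x)/4$. Expressed in terms of $x$,

$$h=\tfrac{3}{16}(x-4)(x-12).$$

The sign changes at $x=4$, where the follower has two optimal solutions. Only part of the edge lies in IR, and the optimal solution $(4,-2)$ is not an extreme point.

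*Remark 3* Avoiding auxiliary problems also removes a difficulty in the proof in [3]. One of those problems moves the upper level constraints to the lower level, and this can destroy (A1). Take $S=[0,1]\times[-1,2]$, $R=\{(x,y):y\le2x\}$ and $f_2=-y^2$, so that $M(x)=\{2\}$ for all $x\in[0,1]$. After the move the follower chooses from $[-1,2x]$ and has a tie at $x=1/2$. The new inducible region meets the edge $[0,1]\times\{-1\}$ of $T$ in $[0,1/2]\times\{-1\}$. It is therefore not a union of faces, although [3, Eq. (7a)] asserts that it is. By Theorem 1 and Remark 2, the conclusions drawn there about problem (1) itself are correct.

We turn to the converse. For a convex set $C\subseteq\mathbb R^{n_1+n_2}$, let $C_1$ be its projection onto $\mathbb R^{n_1}$ and let $C(x)=\{y:(x,y)\in C\}$. As in [3], we test the extreme point property on segments. A segment on which $x$ is constant need not lie in IR, so the argument for $f_1$ requires a limiting step that is absent from [3].

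**Theorem 2** *Let $f_1$ and $f_2$ be continuous on a convex set $C$. Suppose that, for all $u,v\in C$, problem* (1) *with $R=S=[u,v]$ has $u$ or $v$ as an optimal solution. Then $f_2(x,\cdot)$ is quasiconcave on $C(x)$ for every $x\in C_1$. If $C_1$ has more than one point, then $f_1$ is quasiconcave on $C$.*

*Proof* If $u$ and $v$ have the same $x$-component, the endpoint that solves (1) lies in IR and so minimizes $f_2$ on $[u,v]$. This proves the first assertion.

If their $x$-components differ, every nonempty $S(x)$ is a single point. Then $\mathrm{IR}=[u,v]$, and hence

$$f_1\bigl((1-t)u+tv\bigr)\ge\min\{f_1(u),f_1(v)\},\qquad 0\le t\le1.\tag{2}$$

If their $x$-components agree and $C_1$ has more than one point, choose $w\in C$ with a different $x$-component. Apply (2) to $u$ and $(1-\varepsilon)v+\varepsilon w$, and let $\varepsilon\downarrow0$. This gives (2) for $u$ and $v$ as well. □

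**Corollary 1** ([3, Theorem 4]) *Let $f_1$ and $f_2$ be continuous on a convex set $C$. Suppose that, whenever $R,S\subseteq C$ are polyhedra with $R\cap S$ nonempty and bounded and all $S(x)$ bounded,* (A1) *holds and an extreme point of $R\cap S$ solves* (1). *Then $f_1$ is quasiconcave on $C$, and $f_2(x,\cdot)$ is quasiconcave on $C(x)$ for every $x\in C_1$.*

*Proof* By Theorem 2, we may assume that $C_1$ is a single point. Given $u,v\in C$, take $S=[u,v]$, first with $R=\{u\}$ and then with $R=\{v\}$. Both problems have solutions, so both $u$ and $v$ are optimal for the follower, and $u=v$ by (A1). Thus $C$ is a single point and the conclusion is trivial. □

*Remark 4* If the extreme point property is demanded only of problems with $\mathrm{IR}\neq\emptyset$, the case of a one-point $C_1$ is a true exception. Let $C=\{0\}\times[-1,1]$, $f_1=y^2$ and $f_2=y$. For any polyhedra $R,S\subseteq C$, assumption (A1) holds, and IR is either empty or consists of the lower endpoint of $R\cap S$. Yet $f_1$ is not quasiconcave. In particular, the condition on $C_1$ in Theorem 2 cannot be removed.

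## 4 Convex quadratic lower level problems

For completeness, we note that the proof of Theorem 1 also yields the second extreme point result of [3]. As in that paper, the Karush–Kuhn–Tucker conditions do the work, here in place of Lemma 1. Uniqueness of the lower level solution is not assumed.

**Theorem 3** ([3, Corollary 1]) *Under the standing assumptions, let $f_1$ be quasiconcave on $T$ and let $f_2(x,y)=\frac12y^\top Qy+c(x)^\top y$, with $Q$ symmetric positive semidefinite and $c$ linear. If $\mathrm{IR}\ne\emptyset$, then problem* (1) *is solved by the $(x,y)$-component of an extreme point of*

$$W=\{(x,y,\mu):(x,y)\in T,\ \mu\ge0,\ Qy+c(x)+A^\top\mu=0\}.$$

*Proof* The lower level problem is convex with linear constraints. Hence $z\in\mathrm{IR}$ if and only if there is a $\mu$ with $(z,\mu)\in W$ and $\mu_is_i(z)=0$ for all $i$. Fix such a pair.

Since $W$ contains no line, each of its points is a convex combination of its finitely many extreme points plus a recession vector [7, Theorem 18.5 and Corollary 19.1.1]. As $T$ is bounded, this reads

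$$(z,\mu)=\sum_j\lambda_j(z^j,\mu^j)+(0,r),\qquad\lambda_j>0,\quad r\ge0.$$

Any slack or multiplier that vanishes at $(z,\mu)$ vanishes at every $(z^j,\mu^j)$, so every $z^j$ lies in IR. One of them satisfies $f_1(z^j)\le f_1(z)$, and we conclude as in Theorem 1. □

## 5 Conclusions

For bilevel problems over polyhedra satisfying the boundedness, continuity and quasiconcavity assumptions of Sect. 2, the extreme point theorem rests on one observation. While the active constraints stay the same, a decision of the follower cannot cease to be optimal without first tying with another one. Uniqueness excludes ties, so bilevel feasibility passes from a point to the extreme points of which it is a proper convex combination, and one of these is at least as good for the leader. Coupling constraints need no separate treatment, because Lemma 1 uses nothing about $R$ except its convexity.

## References

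1. Bialas, W.F., Karwan, M.H.: Two-level linear programming. Manag. Sci. **30**(8), 1004–1020 (1984)
2. Calvete, H.I., Galé, C.: On the quasiconcave bilevel programming problem. J. Optim. Theory Appl. **98**(3), 613–622 (1998)
3. Calvete, H.I., Galé, C., Dempe, S., Lohse, S.: Bilevel problems over polyhedra with extreme point optimal solutions. J. Glob. Optim. **53**, 573–586 (2012)
4. Dantzig, G.B., Folkman, J., Shapiro, N.: On the continuity of the minimum set of a continuous function. J. Math. Anal. Appl. **17**, 519–548 (1967)
5. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026)
6. Martos, B.: The direct power of adjacent vertex programming methods. Manag. Sci. **12**(3), 241–252 (1965)
7. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
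8. Savard, G.: Contribution à la programmation mathématique à deux niveaux. Ph.D. thesis, École Polytechnique de Montréal (1989)
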